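# On the Limits of GNNs Solving AC Optimal Power Flow: When Message Passing Sees Exactly the Second-Order Cone Relaxation

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph neural networks (GNNs) are universal for the second-order cone (SOC) relaxation of AC optimal power flow (AC-OPF). Whether this guarantee extends to the nonconvex problem was left open. We show that the relaxation is the exact limit of message passing, for continuous networks with mean pooling and no node identifiers, in two settings. The first covers arbitrary message passing on grids whose relaxation has an optimum with tight cones. This is automatic for feasible relaxations with load over-satisfaction and passive inductive lines. The second covers admittance-weighted message passing on grids whose only line limits are current limits. In both, *the SOC value of a grid is the supremum of the outputs of networks that never overestimate the AC optimum on any grid*. Hence a network that is accurate on all grids with a small relaxation gap must predict the relaxed value where the gap is large. On strictly feasible families closed under graph lifts, with load over-satisfaction or current limits as above, universality holds if and only if the relaxation is exact. We also identify the limit of message passing without tight cones, for grids with distinct bus data, and show what changes when a model can see short cycles.

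## 1 Introduction

AC-OPF asks for the cheapest dispatch of generators that obeys the power flow equations and the operating limits of a grid. It is nonconvex and must be solved repeatedly, which has motivated GNN solvers that run on the grid itself (Owerko et al., 2020; Piloto et al., 2024). Their appeal is that one set of weights applies to every size and topology.

Existing universality theory mostly concerns convex programs: linear (Chen et al., 2022), quadratically constrained (Wu et al., 2024) and semidefinite (Qian & Morris, 2026). Our starting point is *On the Universality and Complexity of GNN Solving Second-order Cone Programs* (Anonymous). That paper proves universality for SOC programs and tests its network on the SOC relaxation of AC-OPF. Its footnote 7 asks for a corresponding guarantee for AC-OPF itself.

For nonconvex problems, pairs of symmetric instances that GNNs confuse are known (Chen et al., 2023; Wu et al., 2024). Such pairs do not tell us how much is lost on a given instance, especially one whose nodes all have different data. We determine that loss for AC-OPF. Our contributions are as follows.

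▷ We prove that the best lower bound that message passing can certify on a grid is exactly its SOC value (Theorem 1). This holds for all GNNs of Section 4.1 when the relaxed cones are tight, and for admittance-weighted GNNs when lines have only current limits. The grid needs no symmetry.

▷ We prove that GNNs are universal for the AC optimal cost if and only if the relaxation is exact (Theorem 2). This concerns strictly feasible families closed under lifts, under condition (D) or (C) of Section 3.

▷ Without tight cones, we identify the best certifiable bound as a local moment relaxation, provided the buses have distinct data (Theorem 3).

▷ We show that no additive local model can enforce Kirchhoff's voltage law beyond what short cycles imply. On planar grids of bounded degree and admittance, a model that sees short cycles can nevertheless certify the penalized AC optimum to any accuracy (Theorem 4).

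The main idea is that the relaxation has a physical realization. Copies of a grid wired into a helix behave as if every line had a phase shifter, and two parallel circuits with different shifts fill the interior of the cone. Message passing cannot see the helix, and admittance-weighted message passing cannot see the parallel circuits either.

## 2 Related Work

**Relaxations of AC-OPF:** The SOC relaxation originates with Jabr (2006). Sojoudi & Lavaei (2012) and Farivar & Low (2013) showed that, with load over-satisfaction, it becomes exact on meshed grids once phase shifters are installed. Lemma 3 is their tightening argument. We show that message passing behaves as though these devices were present. Stronger relaxations use cycles or semidefinite constraints (Lavaei & Low, 2012; Kocuk et al., 2016; see Riccardi et al., 2026). Qiu et al. (2024) learn valid lower bounds by predicting dual solutions of the SOC relaxation. Their bounds are at most the SOC value by design, whereas our ceiling does not depend on how a network justifies its output.

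**Graph covers and message passing:** The invariance of anonymous local algorithms under covers goes back to Angluin (1980). For discrete problems, local linear programming relaxations have been tied to covers (Vontobel & Koetter, 2005), constant-time algorithms (Yoshida, 2011) and the Weisfeiler–Lehman test (Barto & Butti, 2022). Theorem 3 adapts this idea to continuous states. The closest precedent for the role of the cone is Ruozzi & Tatikonda (2013): all covers of a symmetric matrix are positive definite exactly when it is scaled diagonally dominant with positive diagonal. Our helix is a cyclic derived graph in the sense of Gross & Tucker (1987). We know of no earlier identification of the limit of GNNs for AC-OPF with its SOC relaxation.

## 3 Problem Definition and Open Issues

A *grid* $G$ is a simple graph on $n$ buses, not necessarily connected. Bus $i$ has voltage bounds $0<\underline v_i\le\bar v_i\le1$ (in suitable units), a compact rectangle $R_i\subset\mathbb C$ of generation values, a load $d_i\in\mathbb C$, a shunt $\sigma_i\in\mathbb C$, and a convex quadratic cost $c_i$. Line $ij$ has admittance $y_{ij}=\omega_{ij}\zeta_{ij}$, with *strength* $\omega_{ij}>0$ and $|\zeta_{ij}|=1$.

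For voltages $V\in\mathbb C^n$, put $w_i=|V_i|^2$ and $W_{ij}=V_i\overline{V_j}$. AC-OPF is

$$\min\ \frac1n\sum_i c_i(s_i)\quad\text{s.t.}\quad s_i\in R_i,\quad \underline v_i^2\le w_i\le\bar v_i^2,\quad s_i-d_i-\sigma_iw_i=\sum_{j\sim i}\overline{y_{ij}}\,(w_i-W_{ij}).\tag{1}$$

Each line may also carry a current limit, an apparent-power limit at both ends, and an angle limit:

$$w_i+w_j-2\operatorname{Re}W_{ij}\le\iota_{ij},\qquad \max\{|w_i-W_{ij}|,|w_j-W_{ji}|\}\le\rho_{ij},\qquad|\arg W_{ij}|\le\alpha_{ij}.\tag{2}$$

Here $\iota_{ij},\rho_{ij}>0$ are ratings normalized by the strength, and $0<\alpha_{ij}<\pi/2$. The *type* of a line is $(\zeta,\iota,\rho,\alpha)$. A bus may allow *load over-satisfaction*, which replaces its balance equation by "$\ge$" in both real and imaginary parts. This option and the presence of each limit are discrete flags in the data.

Let $\mathrm{AC}(G)$ be the optimal cost per bus, or $+\infty$ if the problem is infeasible. The relaxed value $\mathrm{SOC}(G)$ keeps (1) and (2), but treats $w$ and $W$ as variables subject to

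$$W_{ji}=\overline{W_{ij}},\qquad|W_{ij}|^2\le w_iw_j.\tag{3}$$

The *gap* is $\mathrm{AC}(G)-\mathrm{SOC}(G)$. A grid is *strictly feasible* if some relaxed point satisfies the inequalities in (2) and (3), and all over-satisfaction inequalities, strictly. We use three conditions.

- **(T)** The relaxation has an optimum with $|W_{ij}|^2=w_iw_j$ on every line.
- **(D)** Every bus allows load over-satisfaction, and every line is passive and inductive: $\operatorname{Re}y_{ij}\ge0\ge\operatorname{Im}y_{ij}$.
- **(C)** The only line limits are current limits.

If the relaxation is feasible, (D) implies (T) by Lemma 3. Condition (T) does not make the relaxation exact, because the angles $\arg W_{ij}$ need not cancel around cycles. Section 7 gives an example.

**Open issue:** A GNN can approximate $\mathrm{SOC}(G)$. How much of the gap to $\mathrm{AC}(G)$ can it close?

## 4 Methodology

### 4.1 Message Passing on Grids

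A *GNN* keeps a state $h_i$ for each bus and $h_{ij}$ for each directed line, initialized with their data. It applies finitely many layers

$$h_{ij}\leftarrow f(h_{ij},h_{ji},h_i,h_j),\qquad h_i\leftarrow g\Big(h_i,\ \{\!\{h_{ij}\}\!\}_{j\sim i},\ \frac1n\sum_kh_k\Big),$$

and outputs $\mathcal N(G)=f_{\rm out}(\frac1n\sum_ih_i)$. The maps may vary between layers and are only required to be continuous. For each degree, $g$ is any continuous function that is symmetric in the line states. Sum, mean, max and attention over neighbors are therefore included. A dispatch can be read from the final bus states. Since costs are per bus, a model that predicts total cost by adding bus contributions also has this form.

A GNN is *Ohmic* if line states are initialized with the type only, and $g$ reads them through $\sum_j\omega_{ij}h_{ij}$. Ohmic GNNs form a subclass of GNNs.

**Remark 1 (Why Ohmic networks).** Such a network treats parallel circuits as one line with the summed admittance, as the physics does. The class includes graph convolutions with the admittance matrix. It is also the counterpart on the physical grid of the coefficient-weighted sums used by Chen et al. (2022) and Anonymous.

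### 4.2 Lifts and Phase-Shifted Points

A grid $H$ is an $M$-fold *lift* of $G$ if the following hold.

- Each bus $i$ of $G$ has $M$ copies in $H$, all with the data of $i$, and $H$ has no other buses.
- Each line of $H$ joins copies of adjacent buses $i,j$ and has the type of $ij$.
- For each copy of $i$ and each $j\sim i$, the strengths of its lines to copies of $j$ sum to $\omega_{ij}$.

The lift is a *cover* if each of these sums has exactly one term.

A *phase-shifted point* consists of magnitudes $v_i$ and dispatch $s_i$ within the bus bounds, together with line angles $\theta_{ij}=-\theta_{ji}\in[-\pi,\pi]$. It defines $w_i=v_i^2$ and $W_{ij}=v_iv_je^{\mathbf i\theta_{ij}}$. It is *$\eta$-feasible* if it violates each balance constraint and line limit by at most $\eta$. The $0$-feasible ones correspond to the relaxed points with tight cones.

## 5 Universality of GNNs for AC-OPF

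### 5.1 Basic Definitions

Fix either the class of all GNNs or the class of Ohmic GNNs.

**Definition 5.1 (Certifiable bound).** A network is *valid* if $\mathcal N(H)\le\mathrm{AC}(H)$ for every grid $H$. Put $\mathrm{CERT}(G)=\sup\{\mathcal N(G):\mathcal N\text{ valid}\}$.

**Definition 5.2 (Envelope).** Write $H_t\to G$ if $\mathcal N(H_t)\to\mathcal N(G)$ for every network in the class. Put $\mathrm{ENV}(G)=\inf_{H_t\to G}\liminf_t\mathrm{AC}(H_t)$.

Thus $\mathrm{ENV}(G)$ is the lowest true cost among grids that the networks asymptotically cannot tell from $G$.

### 5.2 Separation Power

**Theorem 1.** *Suppose that $G$ satisfies (T) and the class is all GNNs, or that $G$ satisfies (C) and the class is Ohmic GNNs. Then*

$$\mathrm{CERT}(G)=\mathrm{ENV}(G)=\mathrm{SOC}(G).$$

*If this value is finite, there are grids $H_t\to G$ along which both $\mathrm{AC}(H_t)$ and $\mathrm{SOC}(H_t)$ converge to it.*

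The proof is in Appendix B. Valid Ohmic networks of constant width approach the supremum. With bounded data and bounded optimal multipliers, their error at depth $T$ is $O(1/T)$, independently of the number of buses (Lemma 5). No valid network in the class, whatever its width or depth, reproduces any improvement that a stronger relaxation makes on $G$.

The theorem also constrains predictors that were never meant to give bounds.

**Corollary 1.** *In either setting of Theorem 1, let $\mathrm{SOC}(G)<\infty$. Fix $\eta>0$, and call a feasible grid easy if its gap is at most $\eta$.*

1. *If $|\mathcal N(H)-\mathrm{AC}(H)|\le\epsilon$ on all easy grids, then $|\mathcal N(G)-\mathrm{SOC}(G)|\le\epsilon$.*
2. *Suppose a network predicts a dispatch of cost at most $\mathrm{AC}(H)+\epsilon$ on all easy grids. If the gap of $G$ exceeds $\epsilon$, no choice of voltages makes its dispatch on $G$ feasible.*

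**Remark 2 (No circulating flows).** The operating points built for Theorem 1 have real bus angles whose differences satisfy the angle limits without reduction modulo $2\pi$. The theorem therefore also holds for the polar formulation of AC-OPF, which imposes the limits on real angle differences.

### 5.3 Universal Approximation

Following Anonymous, call a class *universal* on a family $\mathcal S$ of feasible grids if the following holds. For every $n$, every Borel probability measure $\mathbb P$ concentrated on the $n$-bus grids of $\mathcal S$, and all $\delta,\epsilon>0$, some network satisfies $\mathbb P\{|\mathcal N(G)-\mathrm{AC}(G)|>\delta\}<\epsilon$.

**Theorem 2.** *Let $G$ be strictly feasible.*

1. *Under (D), the infimum of $\mathrm{AC}(H)$ over all covers $H$ of $G$ equals $\mathrm{SOC}(G)$.*
2. *Under (C), the infimum of $\mathrm{AC}(H)$ over all lifts $H$ of $G$ equals $\mathrm{SOC}(G)$.*

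*Consequently, let $\mathcal S$ be a family of feasible, strictly feasible grids. If its members satisfy (D) and it is closed under covers, GNNs are universal on $\mathcal S$ if and only if $\mathrm{AC}=\mathrm{SOC}$ on $\mathcal S$. The same holds with (C), lifts and Ohmic GNNs.*

The proof is in Appendix C. The obstruction consists of two grids of equal size on which all networks in the class agree exactly. It therefore persists with sum readouts and with depth depending on the size. Unlike Theorem 1, it uses voltages whose phases may wind around cycles.

### 5.4 Extension to Nonconvex Quadratic Programs

Consider a real homogeneous quadratically constrained program

$$\min\ \frac1n\sum_{j\le k}q^0_{jk}x_jx_k\quad\text{s.t.}\quad\sum_{j\le k}q^\ell_{jk}x_jx_k\le b_\ell\ \ (\ell\in[m]),\qquad|x_j|\le r_j.\tag{4}$$

Its SOC relaxation (Kim & Kojima, 2003) replaces $x_jx_k$ by $X_{jk}$, with $0\le X_{jj}\le r_j^2$ and $X_{jk}^2\le X_{jj}X_{kk}$.

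The graph of Wu et al. (2024) has nodes for variables, monomials and constraints, with features $r_j$, $q^0_{jk}$ and $b_\ell$. A monomial is joined to its variables with their exponents as weights, and to constraint $\ell$ with weight $q^\ell_{jk}$. Messages are sums weighted by the edges.

**Proposition 1.** *Suppose a continuous network on this graph, with a mean readout on each node type, never exceeds the optimal value of (4). Then it never exceeds the value of the SOC relaxation.*

The proof is in Appendix C.

## 6 Beyond the SOC Bound

### 6.1 Grids with Slack Cones

A *star* at bus $i$ is a tuple $(v_i,s_i,(v_j,\theta_{ij})_{j\sim i})$, with angles in $[-\pi,\pi]$. It must satisfy the bounds on these variables, the balance constraint at $i$, and the limits on the incident lines.

Choose a probability measure on the stars at each bus. Call the choice *consistent* if, on every line, the law of $(v_i,v_j,\theta_{ij})$ at $i$ equals the law of $(v_i,v_j,-\theta_{ji})$ at $j$. Let $\mathrm{LOC}(G)$ be the least expected cost per bus of a consistent choice, or $+\infty$ if there is none.

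**Theorem 3.** *For the class of all GNNs and every grid,*

$$\mathrm{SOC}(G)\le\mathrm{CERT}(G)\le\mathrm{ENV}(G)\le\mathrm{LOC}(G)\le\mathrm{AC}(G).$$

*If the buses have pairwise distinct data, then $\mathrm{CERT}(G)=\mathrm{ENV}(G)=\mathrm{LOC}(G)$. If $G$ is a forest, then $\mathrm{LOC}(G)=\mathrm{AC}(G)$.*

Some hypothesis such as (T) is thus necessary in Theorem 1. Take two buses with unit voltages, different costs, no loads or shunts, admittance $-\mathbf i$, and dispatch fixed at $\mathbf i/2$. Balance forces $W_{12}=1/2$. Here $\mathrm{SOC}$ is finite, while $\mathrm{CERT}=+\infty$ for the class of all GNNs.

### 6.2 Models That See Cycles

An *$r$-local estimator* has the form $F(G)=\frac1n\sum_if(B_r(i))$. Here $B_r(i)$ is the rooted induced ball of radius $r$ with its data, and $f$ is isomorphism-invariant and continuous in the data. Such an estimator may count short cycles or run any higher-order network inside each ball. Validity is defined as before.

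Let $\mathrm{AC}_\Lambda(G)$ be the optimal cost per bus when balance constraints and line limits may be violated at price $\Lambda$ per unit. By compactness, it increases to $\mathrm{AC}(G)$ as $\Lambda\to\infty$.

**Theorem 4.**

1. *A valid $r$-local estimator is at most the cost of any $0$-feasible phase-shifted point whose angles sum to zero around every cycle of length at most $2r+1$. In particular, it is at most $\mathrm{SOC}(G)$ if $G$ satisfies (T) and has no such cycle.*
2. *For all $\Delta,B,\Lambda,\epsilon>0$, there are an $r$ and a valid $r$-local estimator with $F(G)\ge\mathrm{AC}_\Lambda(G)-\epsilon$ on every planar grid with degrees at most $\Delta$ and strengths at most $B$.*

Part 2 applies the local partitioning method of Hassidim et al. (2009). It is an existence result, since the estimator solves nonconvex problems on clusters of bounded size. Theorems 3 and 4 are proved in Appendix D.

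## 7 A Worked Example

Take a triangle with unit voltages, no shunts, admittances $-\mathbf i$ and ample reactive generation. Impose current limits equivalent to $|\theta_{ij}|\le\pi/6$. The active flow on line $ij$ is then $\sin\theta_{ij}$. Bus 1 generates active power in $[0,2]$ for free, and bus 2 has no active injection. Bus 3 has load $1$ and generates active power in $[0,2]$ at unit price.

Balance at bus 2 gives $\theta_{12}=\theta_{23}$, and the cycle gives $\theta_{13}=2\theta_{12}$. The optimal total cost is therefore

$$1-\sin(\pi/6)-\sin(\pi/12)\approx0.241.$$

The relaxation sets all three angles to $\pi/6$. Its cones are tight and its cost is $0$.

Now take buses $(i,\ell)$ with $\ell\in\mathbb Z_{12}$, and join $(i,\ell)$ to $(j,\ell-1)$ for $i<j$. This cover is a ring of 36 buses. The voltages $e^{\mathbf i\pi\ell/6}$ are AC-feasible at cost $0$. Twelve separate triangles must buy 24% of their load, yet every GNN gives them the same output as the ring.

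## 8 Conclusions, Limitations, and Future Works

In the settings of Theorem 1, the SOC relaxation is the best lower bound on AC-OPF that message passing can certify. In the settings of Theorem 2, universality extends from the relaxation to AC-OPF only where the two agree. Improving on the relaxation in these settings requires information that covers do not preserve, such as cycles.

Our line model has series admittances and bus shunts, but no transformer taps. The negative results concern networks that must work across topologies. The auxiliary grids may be large, disconnected and nonplanar, with a large total angle spread. We prove no obstruction for a model used on one fixed grid, or for models with identifiers or global positional encodings. It remains open to find the best message-passing bound that is valid only on planar grids, and to obtain an efficient version of Theorem 4(2).

## References

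Angluin. Local and global properties in networks of processors. *STOC*, 1980.

Anonymous. On the universality and complexity of GNN solving second-order cone programs. Manuscript under review.

Barto and Butti. Weisfeiler-Leman invariant promise valued CSPs. *CP*, 2022.

Chambolle and Pock. On the ergodic convergence rates of a first-order primal–dual algorithm. *Mathematical Programming*, 159, 2016.

Chen, Liu, Wang, Lu, and Yin. On representing linear programs by graph neural networks. arXiv:2209.12288, 2022.

Chen, Liu, Wang, Lu, and Yin. On representing mixed-integer linear programs by graph neural networks. *ICLR*, 2023.

Farivar and Low. Branch flow model: relaxations and convexification, Parts I and II. *IEEE Trans. Power Systems*, 28(3), 2013.

Gross and Tucker. *Topological Graph Theory*. Wiley, 1987.

Hassidim, Kelner, Nguyen, and Onak. Local graph partitions for approximation and testing. *FOCS*, 2009.

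Jabr. Radial distribution load flow using conic programming. *IEEE Trans. Power Systems*, 21(3), 2006.

Kim and Kojima. Exact solutions of some nonconvex quadratic optimization problems via SDP and SOCP relaxations. *Computational Optimization and Applications*, 26, 2003.

Kocuk, Dey, and Sun. Strong SOCP relaxations for the optimal power flow problem. *Operations Research*, 64(6), 2016.

Lavaei and Low. Zero duality gap in optimal power flow problem. *IEEE Trans. Power Systems*, 27(1), 2012.

Li et al. PDHG-unrolled learning-to-optimize method for large-scale linear programming. arXiv:2406.01908, 2024.

Lipton and Tarjan. Applications of a planar separator theorem. *SIAM J. Computing*, 9(3), 1980.

Owerko, Gama, and Ribeiro. Optimal power flow using graph neural networks. *ICASSP*, 2020.

Piloto et al. CANOS: a fast and scalable neural AC-OPF solver robust to N-1 perturbations. arXiv:2403.17660, 2024.

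Qian and Morris. On the expressive power of GNNs to solve linear SDPs. arXiv:2604.27786, 2026.

Qiu, Tanneau, and Van Hentenryck. Dual conic proxies for AC optimal power flow. *Electric Power Systems Research*, 2024.

Riccardi, Bernardelli, and Gualandi. Theoretical perspectives on Jabr-type convex relaxations for AC optimal power flow. arXiv:2604.00664, 2026.

Ruozzi and Tatikonda. Message-passing algorithms for quadratic minimization. *JMLR*, 14, 2013.

Sion. On general minimax theorems. *Pacific J. Mathematics*, 8, 1958.

Sojoudi and Lavaei. Physics of power networks makes hard optimization problems easy to solve. *IEEE PES General Meeting*, 2012.

Vontobel and Koetter. Graph-cover decoding and finite-length analysis of message-passing iterative decoding of LDPC codes. arXiv:cs/0512078, 2005.

Wu et al. On representing convex quadratically constrained quadratic programs via graph neural networks. arXiv:2411.13805, 2024.

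Yoshida. Optimal constant-time approximation algorithms and (unconditional) inapproximability results for every bounded-degree CSP. *STOC*, 2011.

## A Preliminary Lemmas

**Lemma 1 (Lifts).** *Every GNN has the same output on $G$ and its covers. Every Ohmic GNN has the same output on $G$ and its lifts. Every lift $H$ satisfies $\mathrm{AC}(H)\ge\mathrm{SOC}(G)$.*

*Proof.* By induction on the layers, each bus and directed line of $H$ has the state of its image in $G$. Indeed, covers preserve the multiset of incident line states, and lifts preserve their strength-weighted sum. Means are preserved because all buses have equally many copies.

Given a feasible point of an $M$-fold lift, average $(w,s)$ over the copies of each bus. Average $(w_u,w_{u'},W_{uu'})$ over the lines $uu'$ above $ij$, with weights $\omega_{uu'}/(M\omega_{ij})$. These weights have uniform marginals at both ends, so the two averages of $w$ agree. Constraints (1)–(3) and the costs are convex. We thus obtain a relaxed point of $G$ of no greater cost. □

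**Lemma 2 (Stability).** *Let $H_t,H_t'$ be grids on the same buses, with uniformly bounded degrees and with data in a fixed compact set. Suppose that, outside a fraction $o(1)$ of the buses, each bus has the same incident lines in both grids, and the data of the bus and of these lines differ by $o(1)$ uniformly. Then the outputs of any GNN or $r$-local estimator on $H_t$ and $H_t'$ differ by $o(1)$.*

*Proof.* At each layer, all states lie in a compact set independent of $t$, on which the maps are uniformly continuous. Suppose that the states of a bus and of its outgoing lines differ by $o(1)$ outside an exceptional fraction $o(1)$ of buses. Then the means differ by $o(1)$. The same property holds after the next layer, once the neighbors of exceptional buses are also declared exceptional. Bounded degrees keep their fraction $o(1)$, and induction finishes the proof for GNNs.

For an estimator, all but a fraction $o(1)$ of the balls have the same shape and data within $o(1)$. Only finitely many shapes occur, and $f$ is bounded and uniformly continuous on the relevant data. □

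**Lemma 3 (Tightening).** *Under (D), any relaxed point can be given tight cones without changing $w$ or $s$. Strict line limits and strict balance inequalities remain strict.*

*Proof.* On each line, keep $\operatorname{Im}W_{ij}$ fixed and raise $x=\operatorname{Re}W_{ij}$ to $(w_iw_j-(\operatorname{Im}W_{ij})^2)^{1/2}$, which is at most $(w_i+w_j)/2$. Since $\overline{y_{ij}}$ lies in the first quadrant, the real and imaginary parts of the flows at both ends do not increase. Neither do the current and $|\arg W_{ij}|$. The square of the apparent-power expression in (2) is

$$(\operatorname{Im}W_{ij})^2+\Big(\frac{|w_i-w_j|}2+\frac{w_i+w_j}2-x\Big)^2,$$

which does not increase either. □

## B Proof of the Main Theorem

### B.1 Realizing Phase Shifts

**Lemma 4 (Unwinding).** *Let $G_t$ be covers of $G$ carrying $\eta_t$-feasible phase-shifted points, where $\eta_t\to0$ and the costs are at most $C+o(1)$. Then there are grids $H_t$ with $\mathcal N(H_t)\to\mathcal N(G)$ for every GNN and $\limsup_t\mathrm{AC}(H_t)\le C$.*

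*Proof.* Put $\delta=1/t$ and $M=t^2$. On the lines of $G_t$, choose integers $a_{ij}=-a_{ji}$ with $|\delta a_{ij}-\theta_{ij}|=O(\delta)$. Form the cover $\widehat H_t$ of $G_t$ with buses $(i,\ell)$, $0\le\ell<M$, and lines

$$(i,\ell)\ \sim\ (j,\ \ell-a_{ij}\bmod M).\tag{5}$$

Give $(i,\ell)$ the dispatch $s_i$ and the voltage $v_ie^{\mathbf i\delta\ell}$.

Call a line a *seam line* if $\ell-a_{ij}\notin[0,M)$. Every other line has real angle difference $\delta a_{ij}=\theta_{ij}+O(\delta)$. Among the $M$ copies of a line, at most $|a_{ij}|=O(t)$ are seam lines. Degrees are bounded by those of $G$, so a fraction $O(1/t)$ of the buses meets the seam.

Obtain $H_t$ in three steps.

1. Delete the seam lines.
2. Raise each remaining line limit by its violation, which is $O(\eta_t+\delta)$.
3. Change each load by the smallest amount that restores its balance constraint. This is $O(\eta_t+\delta)$ away from the seam and $O(1)$ at the seam.

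For large $t$, this is a grid on which the chosen voltages and dispatch are exactly AC-feasible. Their cost is that of the phase-shifted point. Lemma 1 gives $\mathcal N(\widehat H_t)=\mathcal N(G)$, and Lemma 2 gives $\mathcal N(H_t)-\mathcal N(\widehat H_t)\to0$. □

### B.2 A Valid Network That Approaches the Relaxation

We unroll a primal–dual method, as Li et al. (2024) do for linear programs, and output the dual function.

Give each line its own variables $(z_{ij},z_{ji},W_{ij})$, where $z_{ij},z_{ji}\in[0,1]$ stand for $w_i,w_j$. Let $K_{ij}$ be the compact convex set defined by (2) and (3) in these variables. It depends only on the type of the line. Let $\xi$ collect the line variables and the bus variables $(w_i,s_i)$. It ranges over the product $\Xi$ of the sets $K_{ij}$ and the bus bounds.

The multipliers $\nu$ consist of $\mu_{ij}\in\mathbb R$ for each directed line and $\lambda_i\in\mathbb C\cong\mathbb R^2$ for each bus. At buses with over-satisfaction, $\lambda_i$ is restricted to the first quadrant. Define

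$$L(\xi,\nu)=\frac1n\sum_i\Big[c_i(s_i)+\Big\langle\lambda_i,\ d_i+\sigma_iw_i-s_i+\sum_{j\sim i}\overline{y_{ij}}(z_{ij}-W_{ij})\Big\rangle+\sum_{j\sim i}\omega_{ij}\mu_{ij}(z_{ij}-w_i)\Big]$$

and $D(\nu)=\min_{\xi\in\Xi}L(\xi,\nu)$. The minimax theorem (Sion, 1958) allows the minimum and supremum of a separately continuous convex–concave function to be exchanged when the minimization domain is compact and both domains are convex. Hence

$$\sup_\nu D(\nu)=\mathrm{SOC}(G),\tag{6}$$

including when the value is infinite. In all norms below, bus coordinates have weight $1/n$ and line coordinates have weight $\omega_{ij}/n$.

**Lemma 5.** *For each $T\ge1$ and $\gamma>0$, there is an Ohmic GNN $\mathcal N_{T,\gamma}$ of constant width and depth $O(T)$ with $\mathcal N_{T,\gamma}\le\mathrm{SOC}$ on every grid. Suppose $B$ bounds $|\sigma_i|+\sum_j\omega_{ij}$ and $\max_{s\in R_i}|s|$ at every bus, and $\gamma\le1/(3B+3)$. Then for every multiplier $\nu$,*

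$$\mathcal N_{T,\gamma}(G)\ge D(\nu)-\frac{(B+1)^2+\|\nu\|^2}{\gamma T}.\tag{7}$$

*In particular, $\mathcal N_T:=\mathcal N_{T,T^{-1/2}}$ converges to $\mathrm{SOC}$ on every grid.*

*Proof.* Write $L=c(\xi)+\langle\nu,A\xi+d\rangle$. Starting from zero, iterate

$$\xi^+=\operatorname*{argmin}_{\xi'\in\Xi}\Big\{c(\xi')+\langle A^*\nu,\xi'\rangle+\frac{\|\xi'-\xi\|^2}{2\gamma}\Big\},\qquad\nu^+=\Pi\big(\nu+\gamma(A(2\xi^+-\xi)+d)\big),$$

where $\Pi$ projects onto the allowed multipliers. Let $\bar\xi,\bar\nu$ be the averages of the first $T$ iterates, and output $D(\bar\nu)$. By (6), this is at most $\mathrm{SOC}(G)$ for any step size.

*Implementation.* Both updates split over buses and lines. In the weighted inner product, strengths cancel from the line updates and enter the bus updates only through sums $\sum_j\omega_{ij}(\cdot)$. Likewise, $nD$ is a sum of bus terms and strength-weighted line terms, and half of each line term can be assigned to each end. Every bus and line stores a bounded number of scalars.

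These maps are continuous in the data. For buses this follows from continuity of the rectangles. For lines, the convex inequalities defining $K_{ij}$ hold strictly at $(\frac12,\frac12,\frac12-\eta)$ for small $\eta>0$. So $K_{ij}$ varies continuously with the type, and so do its projection and support function.

*Convergence.* Cauchy–Schwarz gives

$$\|A\|^2\le\max\{3B^2+2B,\ 3,\ 12B+2\}\le9(B+1)^2.$$

Also $\|\xi\|^2\le1+B^2+\frac32B\le(B+1)^2$ on $\Xi$. When $\gamma\|A\|\le1$, Theorem 1 of Chambolle & Pock (2016) gives, for all $\xi\in\Xi$ and all multipliers $\nu$,

$$L(\bar\xi,\nu)-L(\xi,\bar\nu)\le\frac{\|\xi\|^2+\|\nu\|^2}{\gamma T}.$$

Choose $\xi$ minimizing $L(\cdot,\bar\nu)$ and use $D(\nu)\le L(\bar\xi,\nu)$ to obtain (7). For a fixed grid, $\gamma=T^{-1/2}$ is eventually small enough, so (6) and (7) give the last claim. □

### B.3 Proof of Theorem 1 and Corollary 1

*Proof of Theorem 1.* If $\mathcal N$ is valid and $H_t\to G$, then $\mathcal N(G)=\lim\mathcal N(H_t)\le\liminf\mathrm{AC}(H_t)$. Together with Lemma 5, this gives, for both classes and every grid,

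$$\mathrm{SOC}(G)\le\mathrm{CERT}(G)\le\mathrm{ENV}(G).\tag{8}$$

We may now assume $\mathrm{SOC}(G)<\infty$.

Under (T), a relaxed optimum is a $0$-feasible phase-shifted point. Lemma 4 with $G_t=G$ gives $H_t\to G$ with $\limsup\mathrm{AC}(H_t)\le\mathrm{SOC}(G)$.

Under (C), take any relaxed optimum and orient the lines. On a line with a slack cone, put

$$W^\pm_{ij}=\operatorname{Re}W_{ij}\pm\mathbf i\sqrt{w_iw_j-(\operatorname{Re}W_{ij})^2}.$$

Then $W_{ij}=pW^+_{ij}+(1-p)W^-_{ij}$ for some $p\in(0,1)$ depending on the line. Both points have tight cones. Both satisfy the current limit, which depends on $W_{ij}$ only through its real part.

Form a two-fold lift $G'$. For each slack line, join equal-index copies of its ends with strength $p\omega_{ij}$ and value $W_{ij}^+$. Join opposite-index copies with strength $(1-p)\omega_{ij}$ and value $W_{ij}^-$. Duplicate the tight lines and the bus variables. Flows are affine in $W$, so the total flow at every bus is unchanged. Hence $G'$ carries a $0$-feasible phase-shifted point of cost $\mathrm{SOC}(G)$. Apply Lemma 4 to $G'$. By Lemma 1, the resulting grids satisfy $H_t\to G$ for Ohmic networks.

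In both cases $\mathrm{ENV}(G)\le\mathrm{SOC}(G)$, so equality holds in (8). Finally, $\liminf_t\mathrm{SOC}(H_t)\ge\lim_t\mathcal N_T(H_t)=\mathcal N_T(G)$ for every $T$. Letting $T\to\infty$ shows that both values of $H_t$ converge to $\mathrm{SOC}(G)$. □

*Proof of Corollary 1.* The grids $H_t$ of Theorem 1 are eventually easy, so part 1 follows by taking limits. For part 2, the average cost of the predicted dispatch is itself the output of a network in the class. Taking limits shows that it is at most $\mathrm{SOC}(G)+\epsilon<\mathrm{AC}(G)$ on $G$. No feasible dispatch is that cheap. □

## C Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Lemma 1 shows that both infima are at least $\mathrm{SOC}(G)$. Fix $\epsilon>0$. Mixing a relaxed optimum with a strictly feasible point gives a strictly feasible point $(w,s,W)$ of cost at most $\mathrm{SOC}(G)+\epsilon$. Put $v_i=\sqrt{w_i}$. In both constructions, bus $(i,\ell)$, $\ell\in\mathbb Z_M$, receives dispatch $s_i$ and voltage $v_ie^{2\pi\mathbf i\ell/M}$.

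Under (D), tighten the cones by Lemma 3. Balance constraints and line limits remain strict. For large $M$, they still hold after each angle is rounded to $2\pi a_{ij}/M$, with antisymmetric integers $a_{ij}$. On the cover (5), every line above $ij$ then has $W=v_iv_je^{2\pi\mathbf ia_{ij}/M}$, including the seam lines. The point is therefore AC-feasible.

Under (C), $W_{ij}$ lies in the interior of

$$\{W:\ |W|\le v_iv_j,\quad w_i+w_j-2\operatorname{Re}W\le\iota_{ij}\},$$

where the second condition is omitted if the line has no limit. This set is the convex hull of its circular arc. As $M$ grows, the points $v_iv_je^{2\pi\mathbf ia/M}$ on that arc become dense in it. For large $M$, therefore, $W_{ij}$ is a convex combination of these points, with coefficients $p_{ij}(a)$.

For one orientation of each line, join $(i,\ell)$ to $(j,\ell-a)$ with strength $p_{ij}(a)\omega_{ij}$ whenever this is positive. The result is a lift. Each of its lines obeys the current limit, and the total flow from $(i,\ell)$ to the copies of $j$ is $\overline{y_{ij}}(w_i-W_{ij})$. The point is again AC-feasible. This proves parts 1 and 2.

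If some $G\in\mathcal S$ has gap $g>0$, take an $M$-fold cover or lift $H$ with $\mathrm{AC}(H)\le\mathrm{AC}(G)-g/2$. Let $H'$ consist of $M$ disjoint copies of $G$, so $\mathrm{AC}(H')=\mathrm{AC}(G)$. Both grids lie in $\mathcal S$, have the same size, and give equal outputs by Lemma 1. Every network errs by at least $g/4$ on one of them. Universality thus fails for the uniform measure on $\{H,H'\}$.

Conversely, if $\mathrm{AC}=\mathrm{SOC}$ on $\mathcal S$, the networks $\mathcal N_T$ of Lemma 5 converge to $\mathrm{AC}$ pointwise on $\mathcal S$, and hence in probability. □

*Proof of Proposition 1.* Let $X$ be feasible for the relaxation. Write $X_{jk}=\kappa_{jk}\sqrt{X_{jj}X_{kk}}$ with $|\kappa_{jk}|\le1$. Make $M$ pairs of copies of each variable, and give the two copies in each pair the values $\pm\sqrt{X_{jj}}$.

Make $2M$ copies of each monomial. Copies of a square attach to the corresponding variable copies. For $j<k$, join copies of equal sign in $\lfloor M(1+\kappa_{jk})/2\rfloor$ of the pairs, and copies of opposite sign in the others. The average value of the copies of $x_jx_k$ is then $X_{jk}+O(1/M)$.

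Make $2M$ copies of constraint $\ell$, each with coefficient $q^\ell_{jk}/(2M)$ on every copy of monomial $jk$. After $b$ is raised by $O(1/M)$, the assignment is feasible. Its objective is that of $X$, up to $O(1/M)$.

All weighted message sums are preserved. As in Lemma 1, the output therefore equals the output on the original instance with the raised $b$. Let $M\to\infty$ and use continuity. □

## D Proofs of Theorems 3 and 4

### D.1 Proof of Theorem 3

The first two inequalities are (8). Point masses give $\mathrm{LOC}\le\mathrm{AC}$. On a forest, sample consistent stars outward from a root of each component, conditioning each star on the line to its parent. Line angles on a forest are always differences of bus angles. This produces a random AC-feasible point with the same expected cost, so $\mathrm{LOC}=\mathrm{AC}$.

*The inequality $\mathrm{ENV}\le\mathrm{LOC}$.* Take consistent measures and $\eta>0$. Orient each line, and partition the range of its triple $(v_i,v_j,\theta_{ij})$ into finitely many Borel cells of diameter at most $\eta$. The *pattern* of a star is its tuple of cells. For each pattern of positive probability, select a representative star whose cost is at most the conditional mean.

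The pattern probabilities solve a finite linear system with integer coefficients: they sum to one at each bus, and the cell marginals agree across each line. There are therefore nonnegative rational solutions with the same support arbitrarily close to them. Choose one that changes the expected cost of the representatives by at most $\eta$, and let $M$ be a common denominator.

Make $M$ copies of each bus and assign representative stars in these proportions. Along each line, match copies of its two ends that have the same cell. This gives a cover. Each copy takes $v_i,s_i$ from its own star, and each line takes its angle from the star at its tail. The resulting phase-shifted point is $O(\eta)$-feasible and costs at most $\eta$ more than the original measures. Let $\eta\to0$ and apply Lemma 4.

*The inequality $\mathrm{LOC}\le\mathrm{CERT}$ for distinct bus data.* Consider continuous functions $\varphi_{ij}$ on $[0,1]^2\times[-\pi,\pi]$ with $\varphi_{ji}(v',v,-\theta)=-\varphi_{ij}(v,v',\theta)$. Measures are consistent exactly when $\sum_i\mathbb E_i\sum_{j\sim i}\varphi_{ij}=0$ for every such family. Since the sets of stars are compact, the minimax theorem gives

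$$n\,\mathrm{LOC}(G)=\sup_\varphi\sum_i\min_{\text{stars at }i}\Big[c_i(s_i)+\sum_{j\sim i}\varphi_{ij}(v_i,v_j,\theta_{ij})\Big].$$

If some bus has no star, both sides are infinite. Thus, for any real $C<\mathrm{LOC}(G)$, there are a family $\varphi$ and reals $m_i$ with $\sum_im_i\ge nC$ such that the bracket exceeds $m_i$ on every star at $i$.

By compactness, these strict inequalities persist when the data of $i$, its lines and its neighbors change by less than some $\eta>0$. Take $\eta$ below half the least distance between the data of two buses of $G$. A bus of any grid is then within $\eta$ of at most one bus of $G$, which we call its label.

For a bus $u$ of a grid $H$, let $e_u$ be the least possible maximum discrepancy between the data of $u$, its lines and its neighbors and those of a bus of $G$. The minimum is over buses of the same degree and bijections between their neighbors, with $e_u=\infty$ if there is no such bus. Put $\chi_u=(1-e_u/\eta)_+$. If $\chi_u>0$, then $u$ has a label $i(u)$, and its neighbors are labeled bijectively by the neighbors of $i(u)$.

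Let $b_u=\min_{R_u}c_u$, and let $\Phi$ bound all $|\varphi_{ij}|$. A two-layer GNN computes

$$\mathcal N(H)=\frac1{|H|}\Big[\sum_u\big((1-\chi_u)b_u+\chi_um_{i(u)}\big)-\Phi\sum_{\text{lines }uu'}|\chi_u-\chi_{u'}|\Big],$$

where $\chi_um_{i(u)}=0$ if $\chi_u=0$. At every feasible point of $H$,

$$c_u(s_u)\ge(1-\chi_u)b_u+\chi_u\Big(m_{i(u)}-\sum_{u'\sim u}\varphi_{i(u)i(u')}(v_u,v_{u'},\theta_{uu'})\Big).$$

Sum over $u$. By antisymmetry, the two $\varphi$-terms of a line have a sum of absolute value at most $\Phi|\chi_u-\chi_{u'}|$. Hence $\mathcal N$ is valid. On $G$ every $\chi_u$ equals $1$, so $\mathcal N(G)\ge C$. □

### D.2 Proof of Theorem 4

*Part 1.* The antisymmetric vectors that sum to zero around all cycles of length at most $2r+1$ form a subspace with an integer basis. Round the coordinates of $\theta/\delta$ in this basis. This gives an integer vector $a$ in the subspace with $\delta a=\theta+O(\delta)$. Use it in the proof of Lemma 4, with $G_t=G$.

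The cycle space of $B_r(i)$ is generated by the fundamental cycles of a breadth-first tree, which have length at most $2r+1$. So $a_{jk}=p_j-p_k$ on this ball for some integers $p_j$. The map $j\mapsto(j,\ell+p_j-p_i\bmod M)$ identifies it with the ball around $(i,\ell)$ in the cover (5). Hence $F(\widehat H_t)=F(G)$, and Lemma 2 gives $F(H_t)\to F(G)$. Validity on $H_t$ proves the claim.

*Part 2.* Deleting a line $e$ changes the total penalized cost of any voltages and dispatch by at most $\Lambda\kappa_e$, where $\kappa_e=4\omega_e+12$. Indeed, each end flow has modulus at most $2\omega_e$, and the violations of (2) total at most $8+\pi$. For any partition of the buses into clusters $S$, let $Q$ be the sum of $\kappa_e$ over the cut lines. Then

$$n\,\mathrm{AC}_\Lambda(G)-2\Lambda Q\ \le\ \sum_S|S|\,\mathrm{AC}_\Lambda(G[S])-\Lambda Q\ \le\ n\,\mathrm{AC}_\Lambda(G).\tag{9}$$

Fix $\eta>0$. By Lipton & Tarjan (1980), there is $k=k(\Delta,\eta)$ such that every planar graph with $m$ vertices and degrees at most $\Delta$ splits into connected pieces of size at most $k$ after deleting at most $\eta m/4$ edges.

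On an arbitrary grid, run $J$ rounds of the following procedure. Activate each connected set of at most $k$ buses independently with probability $1/2$. Remove an activated set $S$ as a cluster if all three conditions hold:

- All its buses are still present.
- It has at most $\eta|S|$ lines to other present buses.
- It meets no other activated set.

Buses remaining at the end become singleton clusters.

Assign each bus the value $\mathrm{AC}_\Lambda$ of its cluster, minus $\Lambda\kappa_e/2$ for each incident cut line, and take the expectation. This depends only on a ball of radius $O(kJ)$. It is continuous in the data, because the law of the partition depends only on the graph. The resulting estimator $F$ is valid by (9).

Now let the grid be planar, with the stated bounds. In every round, the splitting result shows that at least half of the present buses lie in pieces with at most $\eta|S|$ lines to other present buses. Each such piece is removed with probability at least some $q=q(\Delta,k)>0$, since it meets boundedly many candidate sets. The expected number of remaining buses is thus at most $(1-q/2)^Jn$.

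Charge each cut line to the cluster at its end that was removed first, or to a remaining bus if neither end was removed. The expected number of cut lines is at most $(\eta+\Delta(1-q/2)^J)n$. By (9),

$$F(G)\ge\mathrm{AC}_\Lambda(G)-2\Lambda(4B+12)\big(\eta+\Delta(1-q/2)^J\big).$$

Choose $\eta$ small and then $J$ large. □
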